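# The Sample Complexity of Differentially Private Reinforcement Learning with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) is often applied to personal records, and the learned policy can reveal them. We determine how many samples are needed to learn a near-optimal policy under differential privacy, given a generative model. For a discounted Markov decision process (MDP) with $d$ state-action pairs and effective horizon $H$, finding an $\alpha$-optimal policy with probability $1-\beta$ under $(\varepsilon,\delta)$-privacy takes

$$\Theta\Big(\frac{dH^3}{\alpha^2}\log\frac d\beta+\frac{dH^2}{\alpha\varepsilon}\min\Big\{\log\frac d\beta,\ \log\Big(1+\frac\varepsilon\delta\Big)\Big\}\Big)$$

samples. The bounds match up to absolute constants for all $\alpha$ up to a constant multiple of $H$, including the case $\delta=0$. The upper bound is attained by **P**rivate **R**obust **R**egularized **P**lanning (PRRP), which perturbs the Bellman equation of a policy-regularized robust MDP once and releases its solution. The result extends to simplex features on arbitrary state spaces, KL-regularized objectives and value functions of bounded span. For average rewards, it is optimal up to a factor $\log d$.

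## 1 INTRODUCTION

In healthcare, education and recommendation, each transition observed by an RL algorithm describes a person. Differential privacy (Dwork et al., 2006) limits what the learned policy reveals about any one record. The basic statistical question is how many additional samples this protection costs.

The standard setting for such questions is the generative model, in which the learner may sample any state-action pair. Without privacy, $\tilde\Theta(SAH^3/\alpha^2)$ samples are necessary and sufficient for $S$ states and $A$ actions (Azar et al., 2013; Sidford et al., 2018; Agarwal et al., 2020; Li et al., 2020). We know of no matching bounds under privacy.

The two usual mechanisms each lose a polynomial factor in their direct analysis. Adding noise to all transition counts, as in Vietri et al. (2020) and Qiao and Wang (2023a,b), costs $\tilde O(S^2AH^2/(\alpha\varepsilon))$ samples and requires a finite state space. Adding noise to every sweep of value iteration costs $\tilde O(SAH^3/(\alpha\varepsilon))$ under pure privacy, because the budget is divided among about $H$ sweeps. This leaves the question:

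*What is the optimal sample complexity of private RL with a generative model, and can an efficient algorithm attain it?*

We answer it with a tool from robust RL. Gu et al. (2025) study a Bellman operator that is regularized twice. An adversary pays a total variation penalty to change each factor of the transition kernel, and the agent pays a KL penalty to depart from a reference policy. Replacing one record is a small total variation change in one factor, so their operator has bounded sensitivity at every input. We show that this is enough to make its noisy fixed point private, with no composition over iterations.

**Our contributions** are the following.

- We prove that solving the doubly regularized empirical Bellman equation with Laplace noise on the *rewards* also protects the *transitions*.
- We give a lower bound for adaptive learners that matches our upper bound up to absolute constants. It covers pure and approximate privacy and every strength of policy regularization.
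- We use the same noise to control the dependence between the samples and the learned value function. This removes the horizon and the accuracy from the logarithm in the non-private bound of Li et al. (2020).
- We obtain the optimal private rate for average-reward MDPs, up to a factor $\log d$.

**Notations.** We write $[d]=\{1,\dots,d\}$, $\mathbf e_i$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. Vector inequalities hold coordinatewise. For a bounded function $V$, let $\operatorname{sp}(V)=\sup V-\inf V$. For distributions $\mu=(\mu_i)_{i\in[d]}$, the vector $\mu V$ has entries $\mu_iV=\int V\,d\mu_i$. Logarithms are natural.

## 2 RELATED WORK

**Private RL.** Balle et al. (2016) study private policy evaluation, and Wang and Hegde (2019) protect the reward function. Vietri et al. (2020) initiated jointly private exploration. Their privacy cost is quadratic in $S$, while their lower bound is linear in $S$. This gap persists in Chowdhury and Zhou (2022) and Qiao and Wang (2023a). Qiao and Wang (2023b) treat offline data, and He and Zhou (2025, 2026) treat policy optimization and general function approximation. These works on exploration and offline learning protect whole trajectories. Our unit of privacy is one sample from the generative model, so the bounds are not directly comparable.

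**RL with a Generative Model.** The bound of Li et al. (2020) covers the full accuracy range and has the factor $\log(SAH/(\alpha\beta))$. They perturb rewards slightly in order to break ties. Yang and Wang (2019) and Wang et al. (2021) treat features with anchor states. Zurek and Chen (2024) obtain optimal span-dependent rates, using the reduction from average to discounted rewards of Wang et al. (2022). Liu (2026) obtains the sharp non-private rate under KL regularization by viewing suboptimality as a divergence between path measures, a view we also use. Our concentration argument starts from the one-parameter leave-one-out family of Agarwal et al. (2020), and replaces their net with a computation in the style of the Kac–Rice formula.

**Regularization and Perturbation.** Our operator is a discounted version of the one in Gu et al. (2025), who use the duality of Tang et al. (2025). Neither paper considers privacy. Span truncation also appears in Fruit et al. (2018) and Hong and Tewari (2025). Our privacy proof adapts the change of variables behind objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012), with monotonicity and discounting in place of strong convexity. We also use truncated Laplace noise (Geng et al., 2020) and the coupling method for private lower bounds (Karwa and Vadhan, 2018; Acharya et al., 2021).

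## 3 PRELIMINARIES

We consider an MDP with a measurable state space $\mathcal S$, a finite action set $\mathcal A$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$.

**Assumption 3.1 (Simplex features).** A known map $\phi$ sends each $(s,a)$ to a probability vector in $\mathbb R^d$. Each *factor* $i\in[d]$ has an unknown law on $[0,1]\times\mathcal S$, with mean reward $r_i$ and state marginal $\mu_i$. The MDP satisfies

$$r(s,a)=\langle\phi(s,a),r\rangle,\qquad P(\cdot|s,a)=\sum_i\phi_i(s,a)\mu_i.$$

The learner can sample from any factor.

A generative model provides this access when each $\mathbf e_i$ is the feature of a known pair. Every tabular MDP satisfies the assumption with $d=SA$.

### 3.1 Policy-Regularized Value Functions

Fix $\eta\in(0,\infty]$ and a reference policy $\pi^{\rm ref}$ with full support. Policies are stationary and may be randomized. Define

$$c^\pi(s)=\frac1\eta\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi^{\rm ref}(\cdot|s)\big),\qquad V^\pi(s)=\mathbb E_s^\pi\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-c^\pi(s_t)\big).$$

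The case $\eta=\infty$, in which $c^\pi=0$, is the ordinary MDP. For $\theta\in\mathbb R^d$, let

$$V_\theta(s)=\max_\pi\Big\{\sum_a\pi(a|s)\langle\phi(s,a),\theta\rangle-c^\pi(s)\Big\},\tag{1}$$

and let $\pi_\theta$ be a maximizer. For $\eta=\infty$ it is greedy. For finite $\eta$, we have $\pi_\theta\propto\pi^{\rm ref}e^{\eta\langle\phi,\theta\rangle}$, and the expression in braces equals

$$V_\theta(s)-\eta^{-1}\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big).\tag{2}$$

By dynamic programming (Geist et al., 2019), the optimal value is $V^*=V_{\theta^*}$, where $\theta^*=r+\gamma\mu V^*$. The policy $\pi^*=\pi_{\theta^*}$ is optimal, and $0\le V^*\le H$. A policy is *$\alpha$-optimal* if $V^\pi\ge V^*-\alpha$ at every state.

**Assumption 3.2 (Span).** The learner knows a number $\sigma\in[1,H]$ with $\operatorname{sp}(V^*)\le\sigma$.

The choice $\sigma=H$ is always valid.

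### 3.2 Private Learners

The data form a table of records $Z_{ij}=(R_{ij},S_{ij})$, with $i\in[d]$ and $j\ge1$. The $j$-th query to factor $i$ returns $Z_{ij}$. A learner makes at most $N$ queries, possibly adaptively, and outputs a policy. Accuracy is measured when the records are independent samples from their factors.

**Definition 3.3.** A learner is $(\varepsilon,\delta)$-*private* if, for all tables $Z,Z'$ that differ in one record and all measurable sets $B$,

$$\Pr(\text{output}\in B\mid Z)\le e^\varepsilon\Pr(\text{output}\in B\mid Z')+\delta.$$

Throughout, $0<\varepsilon\le1$, $0\le\delta\le\varepsilon$ and $0<\beta<1$. We set

$$\bar\alpha=\max\{\alpha,\sqrt{\alpha/\eta}\},\qquad L=\log\frac{15d}\beta,\qquad \ell=\min\Big\{L,\ \log\Big(1+\frac\varepsilon\delta\Big)\Big\}.$$

Thus $\ell\ge\log2$, and $\ell=L$ when $\delta=0$. We assume $\bar\alpha\le\sigma$. For ordinary MDPs with $\sigma=H$, this allows every $\alpha\in(0,H]$.

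## 4 ALGORITHM DESIGN

PRRP draws $n$ records from each factor. Let $\hat r_i$ and $\hat\mu_i$ be the resulting mean reward and empirical state distribution.

### 4.1 The Doubly Regularized Operator

A total variation penalty of weight $\tau$ is equivalent to a truncation (Tang et al., 2025, Proposition 4.3):

$$\inf_\nu\big\{\nu V+\tau\,\mathrm{TV}(\nu,\hat\mu_i)\big\}=\hat\mu_i\min\{V,\ \inf V+\tau\}.$$

Gu et al. (2025) avoid computing $\inf V$ by assuming a fail state. We instead give the adversary a fictitious fail state of value $m(\theta)=\min_i\theta_i$, which is a lower bound on $V_\theta$. This leads to the definitions

$$W_\theta(s)=\min\{V_\theta(s),\ m(\theta)+\tau\},\qquad \hat T\theta=\hat r+\gamma\hat\mu W_\theta.$$

**Proposition 4.1.** For each $s$, the map $\theta\mapsto W_\theta(s)$ is nondecreasing and satisfies

$$W_{\theta+c\mathbf 1}=W_\theta+c,\qquad m(\theta)\le W_\theta\le m(\theta)+\tau.$$

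For every $\xi\in\mathbb R^d$, the equation

$$\theta=\hat T\theta+\xi\tag{3}$$

has a unique solution. This solution dominates every $\theta^-$ with $\theta^-\le\hat T\theta^-+\xi$.

### 4.2 Perturbing the Bellman Equation

One record can move every coordinate of the fixed point of $\hat T$. However, it moves only one coordinate of the residual $F(\theta)=\theta-\hat T\theta$. We therefore add the noise to the residual.

**Proposition 4.2.** If $\xi$ has independent coordinates with density $f$, the solution of (3) has density

$$p(\theta)=|\det\nabla F(\theta)|\prod_{k=1}^df(F_k(\theta)).$$

Let $F'$ be the residual map after one record of factor $i$ is replaced. Then $F_k=F'_k$ for $k\ne i$, and

$$|F_i-F_i'|\le\frac{1+\tau}n,\qquad |\det\nabla F|\le\Big(1+\frac Hn\Big)|\det\nabla F'|\quad\text{almost everywhere}.$$

The truncation is what bounds $|F_i-F'_i|$ uniformly in $\theta$. The determinant bound holds because one record makes a rank-one change to a stochastic matrix.

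### 4.3 Calibrating the Noise

Set

$$\tau=3\sigma,\qquad w=\frac{\bar\alpha}{21H},\qquad n=\Big\lceil\frac{48\sigma L}{w^2}+\frac{8\sigma\ell}{w\varepsilon}\Big\rceil.\tag{4}$$

Let $f(y)\propto e^{-\ell|y|/w}$, supported on $\mathbb R$ if $\ell=L$ and on $[-w,w]$ if $\ell<L$.

> **Algorithm 1: PRRP**
>
> 1. Draw $n$ records from each factor and form $\hat T$.
> 2. Draw $\xi_1,\dots,\xi_d$ independently from $f$.
> 3. Solve $\hat\theta=\hat T\hat\theta+\xi$.
> 4. Release $\hat\theta$ and the policy $\pi_{\hat\theta}$.

## 5 THEORETICAL RESULTS

**Theorem 5.1 (Privacy).** PRRP is $(\varepsilon,\delta)$-private. This holds for arbitrary tables, whether or not Assumption 3.2 is true.

**Theorem 5.2 (Upper bound).** Under Assumptions 3.1 and 3.2, PRRP returns an $\alpha$-optimal policy with probability at least $1-\beta$. It uses $dn=O(N^*)$ samples, where

$$N^*=\frac{d\sigma H^2L}{\bar\alpha^2}+\frac{d\sigma H\ell}{\bar\alpha\varepsilon}.$$

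**Theorem 5.3 (Lower bound).** Let $4\le\sigma\le H$, $\bar\alpha\le\sigma/1000$ and $\beta\le1/16$. Consider $(\varepsilon,\delta)$-private learners that return an $\alpha$-optimal policy with probability at least $1-\beta$ whenever Assumptions 3.1 and 3.2 hold. There is an absolute constant $c>0$ such that:

1. For every $d\ge6$ and $\eta\in(0,\infty]$, there are a feature map and a reference policy for which every such learner has $N\ge cN^*$.
2. For $\eta=\infty$ and tabular MDPs with an even number $S$ of states and $A\ge2$ actions, the same bound holds with $d=SA$ and with $L$ replaced by $\log(S/\beta)$, including inside $\ell$.

**Remark 5.4.** Taking $\sigma=H$ and $\eta=\infty$ gives the formula in the abstract. Pure privacy costs only a constant factor exactly when $\varepsilon\gtrsim\bar\alpha/H$. When $\sigma=H$ and $\alpha\le1/\eta$, the rate is

$$\frac{d\eta H^3L}{\alpha}+\frac{dH^2\ell}{\varepsilon}\sqrt{\frac\eta\alpha}.$$

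The first term agrees with the non-private rate of Liu (2026). Our hard instances have known rewards, so the whole privacy cost is already needed to protect transitions.

Next, suppose that $g^*+h(s)=\max_a\{r(s,a)+Ph(s,a)\}$ for a constant $g^*$ and a function $h$ with $\operatorname{sp}(h)\le B$, where $B\ge1$ is known. Such a pair exists, for some $B$, in every finite weakly communicating MDP.

**Corollary 5.5 (Average reward).** For $\alpha\le1$, an $(\varepsilon,\delta)$-private learner finds, with probability at least $1-\beta$, a policy with average reward at least $g^*-\alpha$ from every state, using

$$O\Big(\frac{dBL}{\alpha^2}+\frac{dB\ell}{\alpha\varepsilon}\Big)$$

samples. For $d,B\ge4$, $\alpha\le1/40$ and $\beta\le1/16$, this is optimal up to a factor $O(\log d)$.

Theorem 5.1 concerns the exact solution of (3). The device of Iyengar et al. (2019) allows an approximate one.

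**Proposition 5.6 (Computation).** Let $u=w\varepsilon/(12dL)$. Replace Step 3 by $\lceil H\log(H(1+\|\xi\|_\infty)/u)\rceil$ iterations of $\theta\mapsto\hat T\theta+\xi$ from $0$. Then add independent Laplace noise of scale $2du/\varepsilon$ to each coordinate. The resulting learner is $(2\varepsilon,\delta)$-private, and its policy is $\alpha$-optimal with probability at least $1-2\beta$.

Each iteration evaluates $V_\theta$ only at the sampled states, so its cost does not depend on $|\mathcal S|$.

## 6 CONCLUSION

We determined the sample complexity of private RL with a generative model up to absolute constants. The optimal learner solves one noisy Bellman equation, whose sensitivity is controlled by a total variation penalty. Our results concern a trusted learner and the privacy of single records. They do not close the gaps for trajectory-level private exploration, local privacy, or linear MDPs without access to the factors.

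## APPENDIX A. Properties of the Bellman Operator

### A.1 Proof of Proposition 4.1

Each $\phi(s,a)$ is a probability vector. By (1), $V_\theta(s)$ is therefore nondecreasing in $\theta$ and commutes with adding constants. The same holds for $m(\theta)$, and hence for $W_\theta(s)$. Choosing $\pi=\pi^{\rm ref}$ in (1) gives $V_\theta\ge m(\theta)$, which proves the range bound.

A nondecreasing map that commutes with constants is 1-Lipschitz in $\|\cdot\|_\infty$. So $\theta\mapsto\hat T\theta+\xi$ is a monotone $\gamma$-contraction and has a unique fixed point. Its iterates from $\theta^-$ increase to that point. ∎

### A.2 Proof of Proposition 4.2

By Proposition 4.1, $F$ is a Lipschitz bijection of $\mathbb R^d$. The change of variables formula for injective Lipschitz maps (Evans and Gariepy, 2015, Section 3.3) gives $\Pr(\xi\in F(B))=\int_Bp$ for Borel sets $B$. This is the density formula.

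A record $(R,s)$ of factor $i$ enters only $F_i$, through the term $(R+\gamma W_\theta(s))/n$. For fixed $\theta$, this term lies in an interval of length at most $(1+\tau)/n$.

For almost every $\theta$, the finitely many functions $W_\theta(s)$ used by the two tables are all differentiable. By Proposition 4.1, their gradients are probability vectors. Hence $\nabla F=I-\gamma M$ and $\nabla F'=I-\gamma M'$ for row-stochastic matrices with

$$M=M'+\tfrac1n\mathbf e_i(v-v')^\top,$$

where $v$ and $v'$ are probability vectors. The matrix determinant lemma gives

$$\frac{\det(I-\gamma M)}{\det(I-\gamma M')}=1-\frac\gamma n(v-v')^\top(I-\gamma M')^{-1}\mathbf e_i.$$

All entries of $(I-\gamma M')^{-1}=\sum_t(\gamma M')^t$ lie in $[0,H]$. The ratio therefore has absolute value at most $1+H/n$. ∎

## APPENDIX B. Proof of Main Results

### B.1 Proof of Theorem 5.1

Let $p,p'$ be the densities of $\hat\theta$ under two tables that differ in one record of factor $i$. By (4), $1+\tau\le4\sigma$ and $\bar\alpha\le\sigma$,

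$$t:=\frac{\ell(1+\tau)}{wn}\le\frac\varepsilon2,\qquad \frac Hn\le\frac{\bar\alpha\varepsilon}{168\sigma\ell}\le\frac\varepsilon2.$$

On the set where $f(F_i'(\theta))>0$, Proposition 4.2 gives $p\le e^t(1+H/n)p'\le e^\varepsilon p'$ almost everywhere. If $\ell=L$, this set is all of $\mathbb R^d$.

If $\ell<L$, every $\theta$ outside the set has $|F_i(\theta)|>w-(1+\tau)/n$. Since $F_i(\hat\theta)=\xi_i$, these points have probability under $p$ at most

$$\frac{e^t-1}{e^\ell-1}\le\frac{\varepsilon}{\varepsilon/\delta}=\delta.$$

So $\hat\theta$ is $(\varepsilon,\delta)$-private, and the policy is a function of $\hat\theta$. ∎

### B.2 Proof of Theorem 5.2

Let $\kappa=w/(4\tau)$ and $\Gamma=7wH=\bar\alpha/3$. Note that $w\le1/21$. For a pair $(\theta,\xi)$ satisfying (3), define the prediction errors

$$\iota=\theta-r-\gamma\mu W_\theta,\qquad \iota^*=\theta^*-\hat r-\gamma\hat\mu V^*-\xi.$$

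Call the pair *good* if, for all $i$,

$$|\xi_i|\le2w,\qquad |\iota_i|\le\kappa\operatorname{Var}_{\mu_i}(\gamma W_\theta)+5w,\qquad |\iota_i^*|\le\kappa\operatorname{Var}_{\hat\mu_i}(\gamma V^*)+5w.\tag{5}$$

We use two lemmas, proved in Appendix C.

**Lemma B.1 (Concentration).** With probability at least $1-\beta$, the pair $(\hat\theta,\xi)$ satisfies every inequality in (5) with slack at least $3w/4$.

**Lemma B.2 (Accumulated error).** Given a policy $\pi$ and distributions $(\nu_i)_{i\in[d]}$, generate $a_t\sim\pi(\cdot|s_t)$, $i_t\sim\phi(s_t,a_t)$ and $s_{t+1}\sim\nu_{i_t}$. Suppose that $U:\mathcal S\to[0,\tau]$ and $b\in[0,\infty)^d$ satisfy

$$U(s)\le\mathbb E_s[2+b_{i_0}+\gamma U(s_1)],\qquad b_i\le\kappa\operatorname{Var}_{\nu_i}(\gamma U)+5w$$

for all $s$ and $i$. Then $\|b\|_\infty\le\Gamma$, and $G(s):=\mathbb E_s\sum_t\gamma^tb_{i_t}\le\Gamma$ for all $s$.

It suffices to show that $\pi_\theta$ is $\alpha$-optimal for every good pair.

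**Step 1: the policy nearly attains $V_\theta$.** Equation (3) gives $m(\theta)\ge\gamma m(\theta)-2w$, so $(1-\gamma)m(\theta)\ge-1$. Under $\pi_\theta$ and $\mu$,

$$V_\theta(s)=\mathbb E_s\big[r_{i_0}+\iota_{i_0}+\gamma W_\theta(s_1)\big]-c^{\pi_\theta}(s).\tag{6}$$

Since $W_\theta\le V_\theta$ and $c^{\pi_\theta}\ge0$, Lemma B.2 applies with $U=W_\theta-m(\theta)$ and $b=|\iota|$. Let $G$ be the resulting function. Bounding $W_\theta$ by $V_\theta$ in (6) and iterating gives

$$V_\theta\le V^{\pi_\theta}+G\le V^{\pi_\theta}+\Gamma.\tag{7}$$

**Step 2: $V_\theta$ is nearly optimal.** Under $\pi^*$ and $\hat\mu$,

$$V^*(s)=\mathbb E_s\big[\hat r_{i_0}+\xi_{i_0}+\iota^*_{i_0}+\gamma V^*(s_1)\big]-c^{\pi^*}(s).$$

Since $\inf V^*\ge0$, Lemma B.2 applies with $U=V^*-\inf V^*$ and $b=|\iota^*|$. Let $G^*$ be the resulting function, and set

$$\theta^-=\theta^*-|\iota^*|-\gamma\hat\mu G^*.$$

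Choosing $\pi^*$ in (1) gives $V_{\theta^-}\ge V^*-G^*$. We also have $m(\theta^*)\ge\gamma\inf V^*\ge\inf V^*-1$ and $1+3\Gamma\le2\sigma$. Therefore

$$m(\theta^-)+\tau\ge\inf V^*-1-2\Gamma+3\sigma\ge\sup V^*+\Gamma.\tag{8}$$

It follows that $W_{\theta^-}\ge V^*-G^*$, and so

$$\hat T\theta^-+\xi\ge\theta^*-\iota^*-\gamma\hat\mu G^*\ge\theta^-.$$

Proposition 4.1 gives $\theta\ge\theta^-$, and hence $V_\theta\ge V^*-\Gamma$. Together with (7), this yields

$$V^*-V^{\pi_\theta}\le2\Gamma.\tag{9}$$

**Step 3: a quadratic bound for finite $\eta$.** We claim that

$$V^*-V^{\pi_\theta}\le8\eta\Gamma^2.\tag{10}$$

This follows from (9) if $\eta\Gamma\ge1/4$, so assume $\eta\Gamma<1/4$. By (7), (8) and $\theta\ge\theta^-$, the truncation is inactive. Thus $\theta=r+\iota+\gamma\mu V_\theta$. Using (2) and telescoping, for $\pi\in\{\pi^*,\pi_\theta\}$,

$$V^\pi(s)-V_\theta(s)=-\mathbb E_s^\pi\sum_t\gamma^t\Big(\iota_{i_t}+\eta^{-1}\mathrm{KL}\big(\pi(\cdot|s_t)\|\pi_\theta(\cdot|s_t)\big)\Big).$$

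Stop the trajectory at an independent time $T$ with $\Pr(T\ge t)=\gamma^t$. Let $\mathbb P^\pi$ be the law of the stopped trajectory from $s$, and let $X=-\sum_{t\le T}\iota_{i_t}$. The chain rule for KL and the Gibbs variational inequality give

$$\begin{aligned}V^*(s)-V^{\pi_\theta}(s)&=\mathbb E^{\pi^*}X-\eta^{-1}\mathrm{KL}(\mathbb P^{\pi^*}\|\mathbb P^{\pi_\theta})-\mathbb E^{\pi_\theta}X\\&\le\eta^{-1}\log\mathbb E^{\pi_\theta}e^{\eta X}-\mathbb E^{\pi_\theta}X.\end{aligned}$$

Put $Y_t=|\iota_{i_t}|\mathbb 1\{t\le T\}$. Under $\pi_\theta$, given $T\ge t$ and the history through $i_t$, the mean of $\sum_{t'\ge t}Y_{t'}$ is $|\iota_{i_t}|+\gamma\mu_{i_t}G\le2\Gamma$. Moreover,

$$|X|^k\le k!\sum_{t_1\le\dots\le t_k}Y_{t_1}\cdots Y_{t_k}.$$

Conditioning successively from the last index gives $\mathbb E^{\pi_\theta}|X|^k\le k!(2\Gamma)^k$. Since $\log y\le y-1$,

$$\log\mathbb E^{\pi_\theta}e^{\eta X}\le\eta\,\mathbb E^{\pi_\theta}X+\sum_{k\ge2}(2\eta\Gamma)^k\le\eta\,\mathbb E^{\pi_\theta}X+8\eta^2\Gamma^2.$$

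This proves (10).

If $\bar\alpha=\alpha$, the right side of (9) is at most $\alpha$. Otherwise $\eta\bar\alpha^2=\alpha$, and the right side of (10) is at most $\alpha$. The sample bound follows from (4). ∎

### B.3 Proof of Theorem 5.3

We reduce policy learning to the following identification problem.

**Lemma B.3 (Private identification).** Let $\mathcal M_z$ be models indexed by $z\in\{0,\dots,A-1\}^J$, where $A\ge2$. Suppose that each pair $(j,a)$ with $a\ge1$ has its own factor, and that changing $z_j$ from $0$ to $a$ changes only that factor. Suppose that its law changes from $\nu$ to $\nu'$, with $\mathrm{TV}(\nu,\nu')\le u$ and $\chi^2(\nu\|\nu')\le\chi$. If an $(\varepsilon,\delta)$-private learner identifies every $z$ with probability at least $1-\beta\ge15/16$, then

$$N\ge c_0JA\Big(\frac{\log(J/\beta)}{\chi}+\frac{\log(1+\min\{J/\beta,\varepsilon/\delta\})}{\varepsilon u}\Big)$$

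for an absolute constant $c_0>0$.

**A two-state chain.** Let $p=1/\sigma$ and $\Delta=240\bar\alpha/(\sigma H)$, so that $2\Delta\le p\le1/4$. Consider a low state with reward $0$ and a high state with reward $1$. The chain moves up with probability $q\in[p,p+2\Delta]$, moves down with probability $p$, and otherwise stays. The Bellman equations give the value $v(q)$ of the low state and the difference $D(q)$ between the two values:

$$D(q)=\frac1{1-\gamma+\gamma(p+q)},\qquad v(q)=\gamma HqD(q).$$

Since $1-\gamma\le p$ and $\gamma\ge3/4$, we have $\sigma/4\le D(q)\le\sigma/2$. Hence

$$\frac{3\sigma H}{64}\le v'(q)=\gamma H(1-\gamma+\gamma p)D(q)^2\le\frac{\sigma H}2.\tag{11}$$

In both constructions below, all optimal values lie in $[\gamma v(p),\ v(p+2\Delta)+\sigma/2]$. This interval has length at most $1+240\bar\alpha+\sigma/2\le\sigma$, so Assumption 3.2 holds.

**Part 1.** Take $J=\lfloor d/6\rfloor$ disjoint components, two actions and the uniform reference policy. Component $j$ has a decision state with reward $0$. Action $0$ leads to the low state of a chain with $q=p+\Delta$. Action $1$ leads to the low state of a second chain with $q=p+2\Delta z_j$. At each chain state, both actions share one factor. This uses $6J$ factors, and any remaining factors are fixed and unused.

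By (11), action $z_j$ is better at the decision state by at least $3\gamma\sigma H\Delta/64\ge8\bar\alpha$. A policy that gives it probability at most $1/2$ has value at most the mean of the two optimal action values. Its loss is therefore at least

$$\eta^{-1}\log\cosh(4\eta\bar\alpha)\ge\tfrac13\min\{4\bar\alpha,\ 16\eta\bar\alpha^2\}>\alpha.$$

Here we used $\log\cosh x\ge\min\{x,x^2\}/3$ for $x\ge0$. For $\eta=\infty$, the loss is at least $4\bar\alpha$. Thus the most likely actions of any $\alpha$-optimal policy identify $z$.

**Part 2.** Take $J=S/2$ disjoint two-state chains with $A$ actions per state. At the low state of chain $j$, action $0$ has $q=p+\Delta$. An action $a\ge1$ has $q=p+2\Delta$ if $a=z_j$, and $q=p$ otherwise. Giving action $z_j$ probability at most $1/2$ lowers $q$ by at least $\Delta/2$. By (11), this loses more than $\alpha$, so again an $\alpha$-optimal policy identifies $z$.

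In both parts, changing $z_j$ from $0$ changes one transition probability from $p$ to $p+2\Delta\le1/2$. Lemma B.3 applies with

$$u=2\Delta=\frac{480\bar\alpha}{\sigma H},\qquad \chi=\frac{8\Delta^2}p=\frac{8\cdot240^2\,\bar\alpha^2}{\sigma H^2}.$$

In Part 1, $L\le3\log(J/\beta)$. In Part 2, $\log(S/\beta)\le2\log(J/\beta)$. Both bounds follow. ∎

### B.4 Proof of Corollary 5.5

Take $\eta=\infty$ and $H=2B/\alpha$. The functions $Hg^*+h-\sup h$ and $Hg^*+h-\inf h$ are a subsolution and a supersolution of the discounted optimality equation. Hence $|V^*-Hg^*|\le B$.

Run PRRP with $\sigma=2B$ and discounted accuracy $B$. It uses the stated number of samples, and with probability at least $1-\beta$ its policy has $V^\pi\ge Hg^*-2B$. Average the identity

$$r^\pi=V^\pi-P^\pi V^\pi+H^{-1}P^\pi V^\pi$$

along a trajectory. The first two terms telescope in expectation, so the average reward is at least $g^*-2B/H=g^*-\alpha$.

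For the lower bound, use the construction of Part 2 with $J=1$, $A=\lfloor d/2\rfloor$, $p=1/B$ and $\Delta=20\alpha/B$. The bias span is $1/(p+q)\le B$. The gain $q/(p+q)$ has derivative at least $B/9$ on $[p,2p]$, so an $\alpha$-optimal policy identifies $z$. Apply Lemma B.3 with $u=2\Delta$ and $\chi=8\Delta^2/p$. ∎

### B.5 Proof of Proposition 5.6

Since $\|\hat\theta\|_\infty\le H(1+\|\xi\|_\infty)$, the last iterate is within $u$ of $\hat\theta$ in every coordinate. Given the table, that iterate is a function of $\hat\theta$, because $\xi=F(\hat\theta)$. For a fixed value of $\hat\theta$, the iterates under two tables thus differ by at most $2du$ in $\ell_1$. The conditional densities of the final output differ by a factor of at most $e^\varepsilon$. Integrating against the densities in Section B.1 proves privacy.

With probability at least $1-de^{-L}\ge1-\beta$, the output $\theta$ satisfies

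$$\|\theta-\hat\theta\|_\infty\le u+2duL/\varepsilon\le w/4.$$

It solves (3) with noise $F(\theta)$. Passing from $(\hat\theta,\xi)$ to $(\theta,F(\theta))$ changes each left side of (5) by at most $w/2$. It changes each variance term by at most $\kappa\tau w/4\le w/4$. On the event of Lemma B.1, the new pair is therefore good, and Section B.2 applies. ∎

## APPENDIX C. Proof of Technical Lemmas

### C.1 Proof of Lemma B.1

Let $\lambda=L/w$. We will use

$$\frac\lambda n\le\frac w{48\sigma}=\frac\kappa4,\qquad \frac{\lambda(1+\tau)}n\le1,\qquad f(y)\le\lambda e^{L-\lambda|y|}.\tag{12}$$

The first two bounds follow from (4). The third is immediate for Laplace noise. For truncated noise, it holds because $f\le\ell/(2w(1-e^{-\ell}))\le\lambda$ on $[-w,w]$. In both cases $\Pr(|\xi_i|>w)\le e^{-L}$.

**The error $\iota_i$.** Fix $i$, and condition on the records and noise of all other factors. For $t\in\mathbb R$, let $\vartheta(t)$ be the fixed point of the monotone contraction that sets coordinate $i$ to $t$ and each coordinate $k\ne i$ to $(\hat T\theta)_k+\xi_k$. This curve does not depend on the records or the noise of factor $i$. By uniqueness, $\hat\theta=\vartheta(\hat\theta_i)$.

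For $c\ge0$, the vectors $\vartheta(t)$ and $\vartheta(t)+c\mathbf 1$ are a subsolution and a supersolution of the equation defining $\vartheta(t+c)$. Hence

$$\vartheta(t)\le\vartheta(t+c)\le\vartheta(t)+c\mathbf 1.$$

For a record $z=(R,s)$, define

$$\psi(t,z)=t-R-\gamma W_{\vartheta(t)}(s).$$

Its difference quotients in $t$ lie in $[1-\gamma,1]$. Let $\psi'(t,z)\ge0$ be a jointly measurable version of its derivative in $t$. Let $\hat\psi(t)$ be the empirical mean of $\psi(t,\cdot)$ over the records of factor $i$, and let $\bar\psi(t)$ and $v(t)$ be its true mean and variance. Then

$$\xi_i=\hat\psi(\hat\theta_i),\qquad \iota_i=\bar\psi(\hat\theta_i).$$

The set $\mathcal B=\{t:|\bar\psi(t)|>2\lambda v(t)/n+4w\}$ is fixed by our conditioning. A change of variables, Tonelli's theorem and exchangeability of the records give

$$\Pr(\hat\theta_i\in\mathcal B)=\mathbb E\int_{\mathcal B}f(\hat\psi(t))\hat\psi'(t)\,dt=\int_{\mathcal B}\mathbb E\big[f(\hat\psi(t))\,\psi'(t,Z_{i1})\big]dt.\tag{13}$$

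The derivative now involves only one record. Fix $t\in\mathcal B$ and put

$$Y_j=-\frac\lambda n\operatorname{sign}(\bar\psi(t))\big(\psi(t,Z_{ij})-\bar\psi(t)\big).$$

These variables are independent and centered. By (12), $|Y_j|\le1$ and

$$f(\hat\psi(t))\le\lambda e^{L-\lambda|\bar\psi(t)|}\prod_{j=1}^ne^{Y_j}.$$

Bound $e^{Y_1}$ by $e$. For $j\ge2$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\mathbb Ee^{Y_j}\le\exp(\lambda^2v(t)/n^2)$. By Fubini's theorem, $\mathbb E\psi'(t,Z_{i1})=\bar\psi'(t)$ for almost every $t$. The last integrand in (13) is therefore at most

$$\lambda e^{L+1-\lambda|\bar\psi(t)|+\lambda^2v(t)/n}\,\bar\psi'(t)\le\lambda e^{L+1-\lambda|\bar\psi(t)|/2}\,\bar\psi'(t).$$

Substituting $y=\bar\psi(t)$ and using $\lambda w=L$, we obtain

$$\Pr(\hat\theta_i\in\mathcal B)\le\lambda e^{L+1}\int_{|y|>4w}e^{-\lambda|y|/2}dy=4e^{1-L}\le11e^{-L}.$$

Since rewards lie in $[0,1]$, we have $v(\hat\theta_i)\le2\operatorname{Var}_{\mu_i}(\gamma W_{\hat\theta})+1/2$. So when $\hat\theta_i\notin\mathcal B$, (12) gives

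$$|\iota_i|\le\kappa\operatorname{Var}_{\mu_i}(\gamma W_{\hat\theta})+4w+w/48.$$

**The error $\iota_i^*$.** We use Theorem 1 of Audibert et al. (2009). For $n$ i.i.d. variables in an interval of length $b$, with empirical variance $\hat v$ normalized by $1/n$, it states that the empirical mean is within $\sqrt{2\hat vL/n}+3bL/n$ of the true mean with probability at least $1-3e^{-L}$.

Apply it to $R_{ij}+\gamma V^*(S_{ij})$, with $b=2\sigma$. We have

$$\sqrt{2\hat vL/n}\le\frac{\lambda\hat v}n+\frac w2,\qquad \frac{6\sigma L}n\le w,\qquad \hat v\le2\operatorname{Var}_{\hat\mu_i}(\gamma V^*)+\frac12.$$

When $|\xi_i|\le w$, it follows that $|\iota_i^*|\le\kappa\operatorname{Var}_{\hat\mu_i}(\gamma V^*)+3w$.

Summing over factors, the failure probability is at most $d(1+11+3)e^{-L}=\beta$. ∎

### C.2 Proof of Lemma B.2

Since $\tau\le3H$, we have $b_i\le\kappa\tau^2/4+5w\le7wH=\Gamma$.

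Let $y(s)=\gamma\mathbb E_sU(s_1)\in[0,\tau]$. The first hypothesis gives $U(s)^2-y(s)^2\le2\tau\,\mathbb E_s[2+b_{i_0}]$. By Jensen's inequality,

$$\begin{aligned}\mathbb E_s\operatorname{Var}_{\nu_{i_0}}(\gamma U)&\le\gamma\mathbb E_sU(s_1)^2-y(s)^2\\&\le\gamma\mathbb E_sU(s_1)^2-U(s)^2+2\tau\,\mathbb E_s[2+b_{i_0}].\end{aligned}$$

Sum this along the trajectory with weights $\gamma^t$. The terms in $U^2$ telescope to $-U(s)^2\le0$, so

$$\mathbb E_s\sum_t\gamma^t\operatorname{Var}_{\nu_{i_t}}(\gamma U)\le2\tau\big(2H+G(s)\big).$$

The second hypothesis now gives $G(s)\le\frac w2(2H+G(s))+5wH$. Since $G(s)$ is finite and $w\le1/21$, we conclude that $G(s)\le7wH$. ∎

### C.3 Proof of Lemma B.3

Let $\hat z$ be the learner's answer, and set $n_0=\lfloor8N/(J(A-1))\rfloor$. In any run, at most one eighth of the factors indexed by the pairs $(j,a)$ receive more than $n_0$ queries.

Draw the coordinates of $z$ independently. Each is $0$ with probability $1/2$, and is otherwise uniform on $[A-1]$. Independently draw $j\in[J]$ and $a\in[A-1]$ uniformly, and run the learner on $\mathcal M_z$. With probability at least $1/2-\beta-1/8\ge1/4$, we have $z_j=0$, $\hat z=z$, and at most $n_0$ queries to factor $(j,a)$.

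From now on, condition on $z_j=0$. Let $z'$ be $z$ with coordinate $j$ changed to $a$. We compare two tables.

*The first table* is drawn from $\mathcal M_{z'}$. Let $q_1$ be the probability of answering $z$, averaged over $z,j,a$. The pair $(z',j)$ has the original law of $(z,j)$ conditioned on $z_j\ne0$, an event of probability $1/2$. For fixed $z'$, setting different nonzero coordinates to zero gives different wrong answers, whose probabilities sum to at most $\beta$. Hence

$$q_1\le2\beta/J.$$

*The second table* is drawn in the same way, except that the first $n_0$ records of factor $(j,a)$ have law $\nu$. Let $q_0$ be the corresponding probability of answering $z$. A run on this table can be coupled to agree with a run on $\mathcal M_z$ whenever the latter makes at most $n_0$ queries to that factor. Hence

$$q_0\ge1/2.$$

**Statistical term.** The likelihood ratio of the second table with respect to the first has second moment at most $(1+\chi)^{n_0}$. Cauchy–Schwarz gives $q_0^2\le e^{n_0\chi}q_1$. Since $J/\beta\ge16$,

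$$n_0\chi\ge\log\frac J{8\beta}\ge\frac14\log\frac J\beta.$$

**Privacy term.** Couple the two tables so that they differ in at most $n_0u$ records in expectation. With probability at least $3/4$, they differ in at most $k=4n_0u$ records. Applying Definition 3.3 one record at a time gives

$$q_0\le\frac14+e^{\varepsilon k}q_1+\frac\delta\varepsilon\big(e^{\varepsilon k}-1\big).$$

Since $2\beta/J\le1/8$, this implies $(e^{\varepsilon k}-1)(2\beta/J+\delta/\varepsilon)\ge1/8$. With $y=\min\{J/\beta,\varepsilon/\delta\}$, we obtain

$$4n_0u\varepsilon\ge\log(1+y/24)\ge\tfrac1{24}\log(1+y).$$

Combining the two bounds with $N\ge J(A-1)n_0/8$ proves the lemma. ∎
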